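# A DETAIL-FREE STATE VARIABLE FOR ALGORITHMIC COLLUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing algorithms condition on a state variable computed from market data. This paper shows that a data provider who knows neither demand nor costs can choose this variable so that patient actor-critic learners form a cartel with probability one. One randomized construction, based on arbitrarily noisy price reports, works throughout an infinite-dimensional class of Bertrand markets. From every initial condition and for all learning rates, policies converge almost surely to an exact perfect public equilibrium. This equilibrium is nearly efficient for the firms and benefits each of them. In symmetric markets, a variant yields nearly the monopoly profit. Garbling the data does not prevent these outcomes, whereas erasing the state on a fixed schedule does.

**JEL classification.** C62, C73, D43, D83.

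**Keywords.** Multi-Agent Reinforcement Learning, Collusion, Repeated Games, Equilibrium Selection.

Competing firms increasingly delegate pricing to algorithms, and those algorithms often draw on a common source of data. Field evidence (Assad et al. 2024) and simulations (Calvano et al. 2020) suggest that high prices can result. Possnig (2025) explains why the data matter. Actor-critic learners reach stable equilibria with positive probability and avoid unstable ones, and stability depends on the state variable they observe. Even the repeated static Nash equilibrium can be unstable.

These results are local. They do not say where learning goes once competition is unstable, or how much power they give to whoever defines the state variable. One might expect that power to require detailed knowledge of the market, since cartel prices and the incentives supporting them depend on demand and costs.

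I show that such knowledge is unnecessary. Consider a provider who knows the discount factor, the range of possible prices, and one number bounding the regularity of profit functions. It receives noisy price reports and publishes the state of a finite automaton. It makes no payments, recommends no prices, and has no access to the algorithms. The provider can design the automaton so that, in every market consistent with its information, learning converges almost surely to a nearly efficient collusive equilibrium. This holds even if the algorithms start at the competitive equilibrium.

I first describe the model and state the result. I then explain the construction and its consequences for regulation. The result is an existence theorem: the automaton is very large and the firms must be very patient.

## Related Literature

The closest work is Possnig (2025), whose learning model I adopt. Cartea et al. (2022) and Ashkenazi-Golan et al. (2026) prove folk theorems for learning algorithms in finite games. There, many equilibria can be learned, each with positive probability or from suitable initial conditions. Here, learning reaches collusion with probability one from every initial condition.

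A second strand obtains collusion from the learning rule. Meylahn and den Boer (2022) design an algorithm that learns to collude under unknown demand. Jindani (2022) and Wang and Wu (2026) select efficient or collusive outcomes through hypothesis testing and payoff-dependent experimentation, in the sense of stochastic stability. Banchio and Mantegazza (2022) and Liu, Xu, and Zhao (2026) identify conditions for cooperation among Q-learners. The learners below simply move towards an estimated best response.

A third strand studies outside parties who steer learners, using payments (Zhang et al. 2023) or recommendations that act as states (Carissimo, Korecki, and Dailisan 2025). To my knowledge, these literatures contain no state variable that forces convergence to a collusive equilibrium in an unknown market.

The proof borrows several classical ideas. Terminal rewards support cooperation as in Benoît and Krishna (1985) and Smith (1995). Continuation payoffs are kept in a ball by the argument of Fudenberg, Levine, and Maskin (1994). The bargaining protocol follows Raiffa (1953) and Sjöström (1991). Amplification by iterated majority goes back to von Neumann (1956), and the exponential approximation of geometric sums to Rényi (1956).

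## I. Markets, Data, and Learning

### I.A. Markets

There are $N\ge2$ firms with common discount factor $\delta$. Prices lie in $Y=\prod_i[\underline p_i,\bar p_i]$. A *market* is a profile $\pi=(\pi^1,\dots,\pi^N)$ of $C^2$ expected profit functions on $Y$. Subscripts on $\pi^i$ denote partial derivatives.

**Definition 1.** *For $c\in(0,1)$, let $\mathcal M_c$ be the set of markets such that, for all $i\ne j$:*

1. *$\pi^i$ and its first two derivatives are bounded by $1/c$, and its second derivatives are $(1/c)$-Lipschitz.*
2. *On $Y$, $\pi^i_j\ge0$, $\pi^i_{ij}\ge c$, and $\pi^i_{ii}+\sum_{k\ne i}\pi^i_{ik}\le-c$.*
3. *The static Nash equilibrium $p^\circ$, which is unique by (2), is at distance at least $c$ from the boundary of $Y$. The matrix $\Gamma=(\pi^i_j(p^\circ))$ satisfies $\Gamma_{ij}\ge c$ and $|\det\Gamma|\ge c$.*

Thus goods are substitutes, prices are strategic complements, and own effects dominate. Firms may be asymmetric. Since $\Gamma$ has zero diagonal, it is automatically nonsingular when $N\le3$ or the market is symmetric.

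**Example 1.** *Let demand be $A_i-b_ip_i+\sum_{j\ne i}\gamma_{ij}p_j$, with $\gamma_{ij}>0$, $2b_i>\sum_{j\neq i}\gamma_{ij}$, and $(\gamma_{ij})$ nonsingular. Let marginal costs be constant and at most $\underline p_i$. If $p^\circ$ is interior, this market belongs to $\mathcal M_c$ for small $c$.*

### I.B. State Variables and Policies

After each period a public signal is drawn from a distribution that depends on current prices.

**Assumption 1.** *For each set $J$ of one or two firms, the provider knows a bounded function $\hat p_J$ of the signal with $\mathbb E[\hat p_J\mid p]=\prod_{j\in J}p_j$.*

It suffices that prices are reported with bounded, mean-zero errors that are uncorrelated across firms. The errors may be arbitrarily large.

A *state variable* takes finitely many values. Its next value is a possibly randomized function of its current value and the signal. The resulting transition probabilities $T_{ss'}(p)$ will always be affine in each price separately.

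A policy $\rho_i$ assigns a price to each state. Given a profile $\rho$, firm $i$'s optimal value solves

$$V_i(s)=\max_{p_i}\Big\{\pi^i(p)+\delta\sum_{s'}T_{ss'}(p)V_i(s')\Big\},\qquad p_{-i}=\rho_{-i}(s).\tag{1}$$

The objective is strictly concave, so it has a unique maximizer $B^i(\rho)(s)$. A fixed point of $B$ is a perfect public equilibrium of the repeated game with public randomization. Its *payoff* from state $s$ is $(1-\delta)V(s)$.

### I.C. The Learning Algorithm

Firms use actor-critic Q-learning in the reduced form of Possnig (2025):

$$\rho_{i,n+1}=\rho_{i,n}+a_i\alpha_n\big[B^i(\rho_n)-\rho_{i,n}+d^i_{n+1}+M^i_{n+1}\big].\tag{2}$$

The *learning rates* $a_i>0$ are arbitrary. The adapted terms $d$ and $M$ are the bias and noise of the critic. If an iterate leaves the price interval, the nearest admissible price is used, both in play and in evaluating $B$.

**Assumption 2.** *The deterministic stepsizes $\alpha_n>0$ satisfy $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Almost surely, $\sum|d_n|^2<\infty$. The noise is a bounded martingale difference whose conditional covariance is uniformly positive definite.*

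## II. Long Run Behavior: Main Results

Call a payoff vector *feasible* if it lies in the convex hull of $\pi(Y)$. Firm $i$'s *maximal gain* is

$$\bar u_i=\max\{u_i-\pi^i(p^\circ):\ u\text{ feasible},\ u\ge\pi(p^\circ)\}.$$

These gains are bounded away from zero on $\mathcal M_c$.

**Definition 2.** *A vector $v$ is an $\varepsilon$-cartel payoff if*

1. *no feasible $u$ has $u_i\ge v_i+\varepsilon$ for all $i$, and*
2. *$v_i\ge\pi^i(p^\circ)+\bar u_i/N-\varepsilon$ for all $i$.*

**Theorem 1.** *Fix $N$, $Y$, $c$, a signal satisfying Assumption 1, and $\varepsilon>0$. For every $\delta$ sufficiently close to one, there is a family of irreducible, aperiodic state variables $S_\theta$, indexed by $\theta$ in a cube, with the following property.*

*Take any market in $\mathcal M_c$. For almost every $\theta$, for all learning rates and all initial policies, Assumption 2 implies that with probability one:*

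1. *$\rho_n$ converges to a perfect public equilibrium;*
2. *the payoff of that equilibrium, from every state, is an $\varepsilon$-cartel payoff.*

The family does not depend on the market. The parameter $\theta$ serves only to exclude continua of equilibria. If the provider draws it once, uniformly at random, the conclusion holds with probability one in every market of the class.

**Theorem 2.** *Suppose the firms share a price interval, and restrict attention to symmetric markets in $\mathcal M_c$. Then Theorem 1 holds, for another family of state variables, with conclusion (2) replaced by the following: from every state, each firm's payoff is within $\varepsilon$ of $\frac1N\max_p\sum_i\pi^i(p)$.*

**Proof Sketch of Theorem 1**

Complete proofs are in Appendix B.

The provider can reward a firm only by moving to a state that the firm values more. Under competitive policies all states have the same value. The main task is therefore to make differences in value arise, whatever the market and the initial condition.

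Suppose firm 2 prefers one of two states. If a high price by firm 2 makes that state more likely, firm 2 raises its price, and this creates a difference in value for firm 1. Algebraic identities valid in every market combine such effects into a map that reads firm 2's value difference and changes only firm 1's. This map squares to zero, which allows majority voting to amplify it by any factor.

Feeding the output back into the input destabilizes competition, but it can also produce cycles. A loop tuned to the market avoids them, because it behaves like a one-dimensional differential equation. The provider does not know the right tuning, so it builds a *ladder* of loops of increasing strength. The weak loops stay at rest and the intermediate ones converge. One of them must leave the competitive region, and it then freezes all stronger loops by driving a price to its bounds.

The resulting value differences finance cartel schemes. The provider prepares a finite menu of schemes, with suitable ones for every market. The algorithms then choose among them in a bargaining game whose moves are signalled by prices. Their learned values supply the information about demand and costs that the provider lacks.

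## III. Analysis of Policy Options

**Garbling.** Possnig (2025, Proposition 2) shows that sufficiently noisy data make competition learnable, for a given discount factor. Suppose instead that the regulator moves first, replacing the signal by known independent noise with probability $\beta<1$. Assumption 1 survives, since an affine correction of each $\hat p_J$ restores unbiasedness. Hence no such garbling protects competition against a provider who can redesign the state, if firms are patient enough.

**Restrictions on sensitive data.** Denying the provider all information on costs, sales and profits does not affect Theorem 1. Aggregation is different: Assumption 1 fails when the signal depends only on a price index, as in Possnig's Bertrand application.

**Scheduled deletion.** The construction needs feedback among continuation values. A known deletion date removes it, by the usual unravelling argument.

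**Proposition 1.** *Suppose the states are partitioned into finitely many dates, each date leads to the next, and all states of the last date lead to one fixed distribution over the first. In every market in $\mathcal M_c$, the policies converge almost surely to $p^\circ$ in every state.*

## IV. Conclusion

Control of the state variable is enough to select a collusive equilibrium, even without knowledge of the market. The public rule that processes the data therefore deserves scrutiny alongside the data and the algorithms. Two questions remain open. One is how few states suffice. The other is whether the result extends from (2), which updates all states at the same rate, to algorithms that update states in proportion to how often they are visited.

## Appendix A. The Reduced Form Algorithm

Rescale $\alpha_n$ so that $\min_ia_i=1$. The differential equation associated with (2) is

$$\dot\rho_i=a_i\big(B^i(\rho)-\rho_i\big).\tag{3}$$

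Its right side is Lipschitz, as shown below. The iterates are bounded, since eventually each is a convex combination of its predecessor and a bounded vector. Two known results therefore apply under Assumption 2.

**Fact 1** (Benaïm 1999, Section 4, Lemma 5.2, Proposition 5.3, Theorem 5.7). *Almost surely, the limit set $L$ of $(\rho_n)$ is compact, connected and invariant under (3), and has no proper attractor. In particular, no nonempty, proper, relatively open subset of $L$ has its closure mapped into it by the flow at all positive times.*

**Fact 2** (Raimond and Tarrès 2023, Theorem 2.2.4, extending Pemantle 1990). *Suppose the vector field has a Lipschitz derivative near a rest point, and its Jacobian there has an eigenvalue with positive real part. Then convergence to that point has probability zero.*

Both facts also apply to any set of coordinates whose dynamics are autonomous.

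## Appendix B. Proofs

Normalize $\pi(p^\circ)=0$, so that $|\pi|\le2/c$, where $|\cdot|$ is the maximum norm. The class $\mathcal M_c$ is compact in $C^2$. Fix $\sigma>0$ with $\sigma^{|J|}|\hat p_J|\le1/2$ for all $J$. The provider can then draw a *bit of type $J$*, equal to $\pm1$ with probability $(1\pm q_J(p))/2$, where

$$q_J(p)=\prod_{j\in J}\sigma p_j.$$

All transitions below are generated by such bits and independent randomization. Constants $C$ depend only on $N,Y,c,\sigma$. **All estimates in B.A–B.E are uniform over $\mathcal M_c$ and over learning rates.**

### B.A. Designs and Paths

A *design* is a finite set of states with weights $K(s'\mid s,p)\ge0$, affine in each price, whose rows sum to a constant $\delta_0<1$. Its values and best responses are given by (1), with $K$ in place of $\delta T$. A *lottery* $\mu$ is a measure on states of mass at most one, and $V(\mu)=\sum_s\mu(s)V(s)\in\mathbb R^N$.

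Let $\mu$ have mass one and let $\delta_1\in(\delta_0,1)$. *Restarting at $\mu$* means adding $(\delta_1-\delta_0)\mu$ to every row. Substitution in (1) shows that the new values are

$$V'=V+\frac{\delta_1-\delta_0}{1-\delta_1}V(\mu),\qquad\text{so}\qquad(1-\delta_1)V'(\mu)=(1-\delta_0)V(\mu).\tag{4}$$

Restarts thus leave best responses unchanged. A set of states that a design never leaves has autonomous learning dynamics, and it retains them after a restart.

Let $\mathrm{br}_i(p,\chi)$ maximize $\pi^i(\cdot,p_{-i})$ plus a subsidy $\chi$ per unit of own price. By Definition 1, it is nondecreasing in both arguments, and

$$|\mathrm{br}_i(p,\chi)-\mathrm{br}_i(p',\chi')|\le(1-c^2)|p-p'|+|\chi-\chi'|/c.$$

We have $B^i(\rho)(s)=\mathrm{br}_i(\rho(s),\chi_i)$ with $\chi_i=\sum_{s'}\partial_iK(s'\mid s,\rho(s))V_i(s')$. Since (1) is a contraction, $V$ and $B$ are Lipschitz in $\rho$. Near a rest point with interior prices, the implicit function theorem shows that $B$ has a Lipschitz derivative.

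A *path* is a bounded solution of (3) defined on all of $\mathbb R$. Every point of $L$ lies on a path in $L$. I identify a finite signed measure $k$ on $[0,\infty)$ with its convolution operator and its Laplace transform $k(\lambda)$, and write $\|k\|$ for its total variation. Let $\mathcal K_\tau=1/(1+\tau\lambda)$ be the exponential law with mean $\tau$. Along a path, the prices at any state satisfy

$$p_i=\mathcal K_{1/a_i}\,\mathrm{br}_i(p,\chi_i).\tag{5}$$

Given the subsidies as functions of time, (5) is a contraction in the supremum norm $\|\cdot\|$. Its solution is therefore unique, and it is constant if the subsidies are.

Put $\nu=c^2/2$ and define

$$\|x\|_*=\sup_{t\le0}e^{\nu t}|x(t)|,\qquad\|x\|_\tau=\sup_{t\le0}\frac{|x(t)|}{1+|t|/\tau}.$$

Equation (5) is also a contraction in $\|\cdot\|_*$, with modulus $(1-c^2)/(1-\nu)$. Below, balls refer to $\|\cdot\|$, while $\mathrm{Lip}$ denotes a Lipschitz constant for $\|\cdot\|_*$. All operators commute with time shifts. Hence the same Lipschitz constant is valid for $\|\cdot\|$, and for $\|\cdot\|_\tau$ when $\tau\ge1/\nu$. Convolution with $k$ has norm at most $\int(1+t/\tau)\,d|k|$ for $\|\cdot\|_\tau$.

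### B.B. Gates

Include a *null state* whose only weight is $\delta_0$, on itself. On every path its prices are $p^\circ$ and its value is zero. Whenever I specify a row of smaller mass, the remainder goes to the null state. The number $\delta_0$ is chosen afterwards, above all these masses.

A *pair* of lotteries $(\mu^+,\mu^-)$ has *level* $m=\frac12(V(\mu^+)+V(\mu^-))$ and *spread* $x=\frac12(V(\mu^+)-V(\mu^-))$. A *gate* of type $J$ and scale $\Lambda\ge1$, with exits $\mu^\pm$ of mass less than one, is a state $s$ with row

$$\Big(1-\frac1\Lambda\Big)\mathbf 1_s+\frac{1+q_J(p)}{2\Lambda}\mu^++\frac{1-q_J(p)}{2\Lambda}\mu^-.$$

Along a path, (1) gives

$$V(s)=m+\Lambda\,\mathcal G_J[x/\Lambda],\qquad\mathcal G_J[x]_i=\max_{p_i}\{\pi^i(p)+q_J(p)x_i\}.\tag{6}$$

In the definition of $\mathcal G_J[x]$, rivals' prices solve (5) with $\chi_i=x_i\partial_iq_J(p)$. If $|J|=2$ and $x$ is large, there may be several solutions. Bounds are then meant for all of them.

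Evaluate at $p^\circ$ the matrices $\mathsf D=\mathrm{diag}(1/|\pi^i_{ii}|)$ and $\mathsf C_{ij}=\pi^i_{ij}/|\pi^i_{ii}|$ for $i\neq j$, with $\mathsf C_{ii}=0$. Set

$$\mathcal K=\mathrm{diag}(\mathcal K_{1/a_i}),\qquad E=\sigma\Gamma(I-\mathcal K\mathsf C)^{-1}\mathcal K\mathsf D,\qquad R_j=Ee_je_j^\top,\qquad\beta_j=\sigma p_j^\circ.$$

By the Neumann series, the entries of $E$ are nonnegative measures with $E_{ij}(-\nu)\le C$. The matrix $E(0)$ does not depend on learning rates. Its entries and $|\det E(0)|$ are bounded away from zero.

**Lemma 1.**

1. *$|\mathcal G_J[x]_i(t)|\le C+|x_i(t)|$ and $\|\mathcal G_J[x]\|\le C\|x\|$ for all $x$.*
2. *There is $r_0>0$ such that, on each ball of radius $r'\le r_0$, prices are unique and interior, and $\mathrm{Lip}(\mathcal G_J-X_J)\le Cr'$, where*

$$X_{\{j\}}=\beta_jI+R_j,\qquad X_{\{i,j\}}=\beta_i\beta_jI+\beta_jR_i+\beta_iR_j.$$

*Proof.* The first bound is immediate from (6). For small $\|x\|$, equation (5) remains a contraction despite the dependence of $\chi$ on $p$. Hence $u=p-p^\circ$ is unique and $\|u\|\le C\|x\|$. Taylor expansion gives

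$$u=\mathcal K\big(\mathsf Cu+\mathsf D\,\mathrm{diag}(\nabla q_J(p^\circ))\,x+\mathrm{rem}_1\big),\qquad\mathcal G_J[x]=\Gamma u+q_J(p^\circ)x+\mathrm{rem}_2.$$

Both remainders are pointwise $Cr'$-Lipschitz in $(u,x)$. Solving the first equation proves (2). The linear bound follows from (2) if $\|x\|\le r_0$, and from the first bound otherwise. $\square$

Call a gate *regular* if its scaled input $x/\Lambda$ has norm less than $r_0$. The unknown competitive prices cancel in the identity

$$X_{\{i\}}X_{\{j\}}-X_{\{i,j\}}=R_iR_j\qquad(i\ne j).\tag{7}$$

### B.C. Circuits and Amplifiers

A *circuit* is specified by types $J_1,\dots,J_n$, a function $h:\{\pm1\}^n\to[-1,1]$, a number $\gamma\in(0,1)$, and a scale $\Lambda$. Given an input pair $(\mu^+,\mu^-)$, form a binary tree. Each string $\ell$ of length $k<n$ is a gate of type $J_{k+1}$ and scale $\Lambda$. Its exits are its two children, each multiplied by $\gamma^{1/n}$. A string of length $n$ stands for the lottery

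$$\tfrac{1+h(\ell)}2\mu^++\tfrac{1-h(\ell)}2\mu^-.$$

Form a second tree with $\mu^+$ and $\mu^-$ exchanged. The two roots are the output pair. By (6), the input level contributes $\gamma m$ to both roots and affects no prices. Write $\mathcal P[x]$ for the output spread.

With indices modulo $N$, define the scalar filters

$$w=\prod_lE_{ll}E_{l,l+1},\qquad f_{ij}=w\Big(\det E\prod_lE_{l,l+1}\Big)^2E_{ii}E_{ij}.$$

The numbers $w(0)$ and $f_{ij}(0)$ are positive and bounded away from zero.

**Lemma 2.** *Let $i\ne j$, let $Q$ be a real polynomial, and let $\gamma\in(0,1)$. Put $Z=Q(w)f_{ij}e_ie_j^\top$. There are types, a function $h$, and a constant $C'$, all independent of the market and of $\Lambda$, such that*

$$\|\mathcal P[x]\|\le\min\{C'\|x\|,\ C'\Lambda+\gamma\|x\|\}.$$

*On every fixed ball, all gates are regular for large $\Lambda$, and $\mathrm{Lip}(\mathcal P-Z)\to0$ as $\Lambda\to\infty$.*

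*Proof.* Subtract the contribution of the input level from each node, and apply Lemma 1 backwards through the tree. This gives both bounds. For the second, use $|\frac{y+y'}2|+|\frac{y-y'}2|=\max\{|y|,|y'|\}$ in each coordinate. The same induction shows that $\mathcal P$ tends to $\gamma X_h$ in the stated sense, where

$$X_h=2^{-n}\sum_\ell h(\ell)(I+\ell_1X_{J_1})\cdots(I+\ell_nX_{J_n}).$$

Call such expressions *realizable*. It remains to realize $Z/\gamma$.

Each $\pm X_J$ is realizable. By placing functions on consecutive blocks of coordinates, one realizes products and convex combinations of realizable expressions. By (7), every polynomial in the products $R_kR_l$, $k\ne l$, has a realizable positive multiple.

I claim that $Z$ is such a polynomial. Consider a graph with vertices $l$ and $l'$ for each firm. It has edges $k\to l'$ for $k\ne l$, and edges $k'\to l$ for all $k,l$, both of weight $E_{kl}$. If a walk from $k$ to $j'$ has product of weights $W$, then $W\,Ee_ke_j^\top$ is a product of the required kind.

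Expand $Z$ using $(\det E)e_i=\sum_kEe_k\,\mathrm{adj}(E)_{ki}$. A monomial of $\mathrm{adj}(E)_{ki}$ is $\pm\prod_{l\ne i}E_{l,\varsigma(l)}$, for a permutation with $\varsigma(i)=k$. Draw the factors of each resulting term as follows.

- Draw this monomial as edges $l'\to\varsigma(l)$, one copy of $\prod_lE_{l,l+1}$ as edges $l\to(l+1)'$, and $E_{ii}E_{ij}$ as $i'\to i\to j'$. All vertices are balanced, apart from one extra edge out of $k$ and one into $j'$.
- Draw a monomial of the second determinant and the second copy of $\prod_lE_{l,l+1}$ in the same way. These edges are balanced.
- Draw each factor $w$ as the cycle $1\to2'\to2\to3'\to\cdots\to1'\to1$. There is at least one, so the multigraph is connected.

An Euler trail from $k$ to $j'$ exists, which proves the claim.

Finally, take three copies $h_1,h_2,h_3$ of $h$ on consecutive blocks. The majority polynomial $(h_1+h_2+h_3-h_1h_2h_3)/2$ takes values in $[-1,1]$ and realizes $(3X_h-X_h^3)/2$. Since $Z^2=0$, this multiplies any realizable multiple of $Z$ by $3/2$. Hence every multiple of $Z$ is realizable. $\square$

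Put $f=f_{12}^2f_{21}$. The next lemma keeps a feedback loop within the range where it is nearly linear.

**Lemma 3.** *Let $H=Q(w)f$ and $C_2>0$. There is $r_1$ such that, for every $\varepsilon_2>0$, some chain of three circuits, with spread map $\mathcal P$, has these properties:*

1. *On the ball of radius $r_1+1$, all gates are regular, $\mathcal P[0]=0$, and $\mathrm{Lip}(\mathcal P-He_1e_2^\top)\le\varepsilon_2$.*
2. *If an input $z$ and a resulting output $y$ satisfy $\|z_i\|\le C_2+\|y_i\|$ for all $i$, then $\|z\|\le r_1$.*

*Proof.* Take $r_1=(C_2+1)(1+\sup\|H\|)$. Use circuits $\mathcal P_1,\mathcal P_2,\mathcal P_3$ with limits $Z_1=Z_3=f_{12}e_1e_2^\top$ and $Z_2=Q(w)f_{21}e_2e_1^\top$. Then

$$\mathcal P-He_1e_2^\top=(\mathcal P_3-Z_3)\mathcal P_2\mathcal P_1+Z_3(\mathcal P_2-Z_2)\mathcal P_1+Z_3Z_2(\mathcal P_1-Z_1).\tag{8}$$

Give the outer circuits $\gamma=1/2$, and let $C'\ge1$ be their constant in Lemma 2. Give the middle circuit $\gamma=1/(2C'^2)$. Fix its scale so large that it is regular, with negligible error, on the ball of radius $\sup\|Z_1\|(r_1+1)+1$. For a large outer scale, (8) gives (1).

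For (2), Lemma 2 gives $\|y\|\le C''+\|z\|/2$, with $C''$ independent of the outer scale. So the inputs of all three circuits are bounded independently of that scale. Increase it until the outer errors are negligible on these larger balls.

Since the second row of $Z_3$ vanishes, $\|y_2\|\le1$, and thus $\|z_2\|\le C_2+1$. As $Z_1$ reads only $z_2$, the middle circuit's input lies in its chosen ball. Now (8) gives $\|y\|\le\|H\|(C_2+1)+1$, and hence $\|z\|\le r_1$. $\square$

I call this chain an *amplifier*.

### B.D. Slow Filters

**Lemma 4.** *Given $0<g_0<g_1$ and $\varepsilon_1>0$, there are polynomials $Q_0,\dots,Q_{\bar l}$, with nonnegative coefficients and positive constant terms, such that in every market:*

1. *The gains $G_l=Q_l(w(0))f(0)$ are nondecreasing, and $G_{l^*}\in[g_1,4g_1]$ for some $l^*<\bar l$.*
2. *If $l\le l^*$ and $G_l\ge g_0$, there is $\tau\ge1/\varepsilon_1$ with*

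$$\int(1+t/\tau)\,d\,|Q_l(w)f-G_l\mathcal K_\tau|\le\varepsilon_1.$$

*Proof.* The column of $E$ belonging to the slowest firm contains the factor $\mathcal K_1$. Hence $\hat w=w/w(0)$ equals $w_1/(1+\lambda)$, for a probability measure $w_1$ with $w_1(-\nu)\le C$. Put $\psi=1+(1-w_1)/\lambda$, which is a unit atom plus the tail function of $w_1$. Then $1-\hat w=\lambda\psi/(1+\lambda)$, and $\psi(0)\ge1$ is the mean of $\hat w$.

The transform $\psi$ has no zero with $\mathrm{Re}\,\lambda\ge0$, because $|1+\lambda|>1\ge|w_1(\lambda)|$ there unless $\lambda=0$. By the half-line Paley–Wiener theorem (Gripenberg, Londen, and Staffans 1990, Chapter 2, Theorem 4.1), $\psi^{-1}$ is a unit atom plus an integrable function. The tail functions of all probability measures with $w_1(-\nu)\le C$ form a compact subset of $L^1$, and inversion is continuous. Thus $\|\psi^{-1}\|\le C$. It follows that

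$$g=\frac{\psi(0)}{1-\hat w}-\frac1\lambda=\psi^{-1}\Big(\psi(0)+\frac{\psi(0)-\psi}\lambda\Big)$$

has $\|g\|\le C$, since the last fraction has norm equal to half the second moment of $w_1$.

For small $\eta>0$, let $U=\eta\sum_{k\ge0}(1-\eta)^k\hat w^k$ and $\tau=\psi(0)(1-\eta)/\eta$. Direct calculation gives

$$U-\mathcal K_\tau=\frac{(1-U)(1-\mathcal K_\tau)g}\tau,\qquad\Big(\frac f{f(0)}-1\Big)\mathcal K_\tau=\frac{f/f(0)-1}\lambda\cdot\frac{1-\mathcal K_\tau}\tau.$$

So $Uf/f(0)-\mathcal K_\tau$ has total variation at most $C/\tau$. Its second absolute moment is at most $C\tau^2$. By Cauchy–Schwarz,

$$\int(1+t/\tau)\,d\,|Uf/f(0)-\mathcal K_\tau|\le C\tau^{-1/2}.\tag{9}$$

Now set $Q_l(w)=\kappa_1\sum_{k=0}^n(l\kappa_2w)^k$, with $\kappa_1$ small. Choose $\kappa_2$ and $\bar l$ so that $\kappa_2w(0)\le\kappa_1f(0)/(4g_1)$ and $\bar l\kappa_2w(0)\ge1$ in every market. Put $\eta_l=1-l\kappa_2w(0)$, and let $l^*$ be the first index with $\eta_l\le\kappa_1f(0)/(2g_1)$.

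For $l\le l^*$ we have $\eta_l>\kappa_1f(0)/(4g_1)$. In particular, $l^*<\bar l$. As $n\to\infty$, the filter $Q_l(w)f$ therefore tends to $(\kappa_1/\eta_l)Uf$, with $\eta=\eta_l$, uniformly in total variation weighted by $1+t$. The limiting gain at $l^*$ lies in $[2g_1,4g_1)$, which gives (1) for large $n$. If $G_l\ge g_0$, then $\eta_l\le\kappa_1f(0)/g_0$. For small $\kappa_1$ and large $n$, inequality (9) gives (2). $\square$

### B.E. The Ladder

A *switch* is the circuit with $n=1$, $J_1=\{1\}$, $h(\ell)=\ell$, $\gamma=1/2$ and $\Lambda=1$. Its prices are always unique, and its spread map is

$$\mathcal S[x]=\tfrac12\big(\mathcal G_{\{1\}}[x/2]-\mathcal G_{\{1\}}[-x/2]\big).$$

**Lemma 5.** *There are positive constants $C_0,c_0,r,\bar z$, with $\bar z\ge r$, such that:*

1. *$\mathcal S$ is Lipschitz on balls, and $\|\mathcal S[x]_i\|\le C_0+\|x_i\|$. On $\{\|x_2\|\le1\}$, both the size and the Lipschitz constant of $\mathcal S[\cdot]_2$ are at most $C_0$.*
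2. *Among inputs with $x_1\ge\bar z$ at all times, $\|\mathcal S[x]_2-\mathcal S[x']_2\|\le\|x_2-x_2'\|$. The same holds for $x_1\le-\bar z$.*
3. *For constant $x$ with $|x|\le r$, prices are interior and $\partial\mathcal S[x]_2/\partial x_1\ge c_0$. For every constant $x$,*

$$|\mathcal S[x]_2|\ge c_0\min\{|x_1|,r\}-|x_2|.$$

*Proof.* By (5), prices depend only on $x_1$, in a globally Lipschitz way. Moreover, $\mathcal G_{\{1\}}[x]_2=\max_{p_2}\pi^2(p)+\sigma p_1x_2$. This gives (1). If $\bar z\ge2/(\sigma c)$, the inputs in (2) hold firm 1's price at a bound, which fixes all prices.

At $x=0$, the derivative in (3) equals $E_{21}(0)/2>0$, and Lemma 1 controls it nearby. Constant equilibrium prices are nondecreasing in the subsidy, and $\max_{p_2}\pi^2$ is nondecreasing in rivals' prices. Hence $\mathcal S[x_1e_1]_2$ is odd and nondecreasing in $x_1$, which gives the last inequality. $\square$

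Enlarge $\bar z$ to meet the requirement in Step 1 of Lemma 8, which involves only $N,Y,c,\sigma$. Choose $C_1\ge1$ with $\|f\|\le C_1f(0)$. Put $g_0=1/(2C_0C_1)$ and $g_1=4/c_0$. Fix $\omega\in(0,1/2)$ with

$$g_0\Big(\frac{(1-\omega)c_0r}{2\omega}-C_0C_1\Big)\ge2\bar z+1.\tag{10}$$

Apply Lemma 4 with $\varepsilon_1\le\nu$ small relative to these constants. Note that $\|Q_l(w)f\|\le C_1G_l$.

The *ladder* has rungs $l=0,\dots,\bar l$ and parameters $\theta_l\in[1/2,1]$. Rung $l$ consists of a switch and an amplifier for $H_l=Q_l(w)f/\omega$. The switch's input pair is $\theta_l$ times the amplifier's output pair. The amplifier's input pair mixes the outputs of switches $l$ and $l-1$, with weights $\omega$ and $1-\omega$. For $l=0$, the second of these pairs is zero.

Let $b$ be the output spread of switch $l-1$. The input spread $x$ of switch $l$ then satisfies

$$x=\theta_l\mathcal P[z],\qquad z=\omega\mathcal S[x]+(1-\omega)b.\tag{11}$$

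The null state and rungs $0,\dots,l$ form an autonomous system.

The amplifiers are chosen inductively. Suppose that at all rest points of the preceding rungs,

$$|b_2|\le C_0,\qquad|b|\le C_*|b_2|,\tag{12}$$

for a uniform constant $C_*$. Apply Lemma 3 with $C_2=C_0(1+C_*)$. Write $\bar C$ for constants that may depend on $H_l$ and $C_*$ but not on $\varepsilon_2$, and take $\varepsilon_2$ small relative to them and to $\varepsilon_1$. On every path with such a constant $b$, Lemma 3(2) gives $\|z\|\le r_1$. Hence Lemma 3(1) applies, and

$$\|x\|\le\bar C,\qquad\|x_2\|\le\min\{1,c_0r/2\}.$$

In particular, $x$ determines all prices in the rung, and they are constant if $x$ is.

**Lemma 6.** *At rest points, $|x|=|x_1|$, and $\mathcal S[x]$ again satisfies (12), with a new uniform constant. In each market, the rungs $0,\dots,l$ have finitely many rest points for almost every $\theta$.*

*Proof.* At a rest point, (11) and (12) give

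$$H_l(0)|z_2|\le2|x|+\varepsilon_2|z|,\qquad|b|\le\bar C(|z_2|+|x|),\qquad|z|\le\bar C|x|+|b|.$$

Since $H_l(0)$ is bounded away from zero, $|z|+|b|\le\bar C|x|$. Therefore $|x_{-1}|\le\bar C\varepsilon_2|x|$ and $|x|=|x_1|$. Lemma 5(3) now gives $|\mathcal S[x]_2|\ge|x|/\bar C$. This proves (12) for the next rung.

Fix the market and $b$, and write (11) as $x=\theta_l\Phi(x)$. Between solutions, $\Phi$ is $\bar C$-Lipschitz and $\Phi_{-1}$ is $\bar C\varepsilon_2$-Lipschitz. Take two solutions $(x,\theta_l)$ and $(x',\theta_l')$. Comparing their last $N-1$ coordinates, and then their first coordinates, gives

$$|x-x'|\le2|x_1-x_1'|+\bar C\varepsilon_2|\theta_l-\theta_l'||x_1|,\qquad|\theta_l-\theta_l'||x_1|\le\bar C|x-x'|.$$

Thus $|\theta_l-\theta_l'||x_1|\le\bar C|x_1-x_1'|$. So $x_1$ determines $x$, and $\theta_l$ is a Lipschitz function of $x_1$ on each set $\{|x_1|\ge1/n\}$ of solutions.

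By Banach's indicatrix theorem, a Lipschitz function on a bounded subset of $\mathbb R$ takes almost every value finitely often. Hence, for almost every $\theta_l$, solutions can accumulate only at zero. Such accumulation requires that $b=0$ and that $1/\theta_l$ be an eigenvalue of $D\Phi(0)$.

The set of parameters with finitely many rest points is Borel, since the rest points have a compact graph. Induction and Fubini's theorem finish the proof. $\square$

Rest points do not depend on learning rates, so neither does the exceptional set of parameters. Fix $\theta$ outside it.

**Lemma 7.** *Almost surely, the policies on the ladder converge to a rest point at which the last rung has $|x_1|\ge\bar z$.*

*Proof.* Call a rung *active* at a rest point if $|x_1|\ge r$. The next rung then has $|b_2|\ge c_0r/2$. In Steps 1–3, suppose that the rungs before $l$ converge, so that $b$ is constant on $L$.

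*Step 1: weak rungs.* The rungs with $G_l<g_0$ form an initial segment. Inductively $b=0$ there, and (11) gives $\|x\|\le(C_0C_1G_l+\bar C\varepsilon_2)\|x\|$. Hence $x=0$.

*Step 2: a rung after an active rung.* Here $G_l\ge g_0$, by Step 1. By (10) and (11), at all times,

$$\mathrm{sgn}(b_2)\,x_1\ge\tfrac12\Big[G_l\Big(\frac{(1-\omega)|b_2|}\omega-C_0C_1\Big)-1\Big]\ge\bar z.$$

By Lemma 5(2), the difference $\Delta x$ of two solutions satisfies

$$\|\Delta x_2\|\le\bar C\varepsilon_2\|\Delta x\|,\qquad\|\Delta x\|\le\bar C\|\Delta x_2\|+\bar C\varepsilon_2\|\Delta x\|.$$

So the solution is unique, and it is constant by shift invariance. The rung converges and is active.

*Step 3: intermediate rungs.* Let $l\le l^*$ and $G_l\ge g_0$, and take $\tau$ from Lemma 4. Along paths in $L$, define $\xi=\theta_lG_l\mathcal K_\tau\mathcal S[x]_2$. Then

$$\tau\dot\xi=\theta_lG_l\mathcal S[x]_2-\xi,\qquad x=\xi e_1+\mathcal E[x].\tag{13}$$

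Here $\mathcal E$ collects the constant contribution of $b$ and the errors in Lemmas 3 and 4. It is $(C_0+1)\varepsilon_1$-Lipschitz for both $\|\cdot\|_\tau$ and $\|\cdot\|$.

Both $\xi(0)$ and $\dot\xi(0)$ are continuous functions of the time-zero point in $L$. Let $\Omega=\max_L|\tau\dot\xi|$, and suppose $\Omega>0$.

Compare two paths in $L$ with the same $\xi(0)$. Their difference satisfies $|\Delta\xi(t)|\le2\Omega|t|/\tau$. By (13), $\|\Delta x\|_\tau\le4\Omega$, and therefore, for $t\le0$,

$$|\Delta x(t)|\le2\Omega|t|/\tau+4(C_0+1)\varepsilon_1\Omega\,(1+|t|/\tau).$$

Since $\tau\ge1/\varepsilon_1$, this gives $\|\Delta x\|_*\le C\varepsilon_1\Omega$. For small $\varepsilon_1$, it follows that

$$|\tau\Delta\dot\xi(0)|\le4g_1C_0\|\Delta x\|_*<\Omega.$$

Let $\xi^\circ$ be the value of $\xi$ at a point attaining $\Omega$. We have shown that $\dot\xi$ has one strict sign on the whole level set $\{\xi=\xi^\circ\}$. If it is positive, then $\{\xi>\xi^\circ\}$ is a nonempty, proper, open subset of $L$ into which the flow maps its closure. This contradicts Fact 1. The negative case is symmetric.

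Hence $\Omega=0$, and $\xi$ is constant on each path. The second equation in (13) determines $x$ uniquely from $\xi$, so $x$ is constant too. The projection of $L$ on rungs $0,\dots,l$ is thus a connected set of rest points. By Lemma 6, it is a single point.

*Step 4: some rung is active.* By Steps 1 and 3, rungs $0,\dots,l^*$ converge to one of finitely many rest points. Consider one with no active rung. All its prices are interior, by Lemmas 3, 5 and 6.

Linearize rung $l^*$ there, and consider inputs proportional to $e^{\lambda t}$, with $\lambda\ge0$. Since (5) is a contraction, each linearized gate has a unique response of this form. Composing these responses gives matrices $\mathcal P'(\lambda)$ and $\mathcal S'(\lambda)$, continuous in $\lambda$. The input $e^{\lambda t}v$, $t\le0$, has $\|\cdot\|_*$-norm $|v|$. Thus $|\mathcal P'(\lambda)-H_l(\lambda)e_1e_2^\top|\le\varepsilon_2$ and $|\mathcal S'(\lambda)|\le\bar C$, with $l=l^*$. Consequently,

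$$\det\big(I-\theta_l\omega\mathcal P'(\lambda)\mathcal S'(\lambda)\big)=1-\theta_l\omega H_l(\lambda)\mathcal S'_{21}(\lambda)+O(\bar C\varepsilon_2).$$

This is negative at $\lambda=0$, since $\theta_lG_{l^*}c_0\ge2$. It is positive for large $\lambda$, since $H_l(\lambda)\to0$. So it vanishes at some $\lambda>0$.

A null vector makes the perturbed spreads consistent around the rung. The levels can be made consistent too, because a trip around the rung multiplies a level by a factor less than one. We obtain a solution of the linearizations of (1) and (3) proportional to $e^{\lambda t}$, with earlier rungs unperturbed. Its prices are nonzero because its values are. Thus $\lambda$ is a positive eigenvalue, and Fact 2 excludes this rest point.

Almost surely, then, some rung $l\le l^*<\bar l$ is active in the limit. Step 2 applies in turn to all later rungs. $\square$

### B.F. Cartel Schemes

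**Lemma 8.** *Let $\pi_0\in\mathcal M_c$, let $u\ge0$ be feasible in $\pi_0$, and let $\eta>0$. There are a design with a root state and a continuous function $U:\mathcal M_c\to\mathbb R^N$, with $|U(\pi_0)-u|<\eta$, such that the following holds. In every market $\pi\in\mathcal M_c$, for almost every $\theta$, learning on the design converges almost surely, and at the limit*

$$|(1-\delta_0)V(\mathrm{root})-U(\pi)|<\eta.$$

*Proof.* Start with a ladder. Apart from self-loops, every state added below leads only to states already built. On $L$, its inputs will be constant, and it will be either a regular gate or a state with jointly affine transitions. Its prices are then unique and constant by (5). So Lemma 7 implies convergence on the whole design, and it remains to compute values.

*Step 1: a spread determined by the market.* Let $(\mu^+,\mu^-)$ and $(s^+,s^-)$ be the input and output of the last switch. Put $\hat\mu^+=(s^++s^-)/2$ and $\hat\mu^-=(\mu^++\mu^-)/4$. By (6), the first coordinate of this pair's spread is

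$$\tfrac14\big(\mathcal G_{\{1\}}[x/2]+\mathcal G_{\{1\}}[-x/2]\big)_1\ge\tfrac\sigma8(\bar p_1-\underline p_1)\bar z-C.$$

Add a gate $\hat s$ of type $\{1\}$ and scale one, with exits $\hat\mu^\pm/2$. We require $\bar z$ to be so large that firm 1 charges $\bar p_1$ there. Let $p^h$ be the resulting profile, in which the other firms play static best responses.

Pair $\hat s$ with the lottery

$$\tfrac14(1+\sigma\bar p_1)\hat\mu^++\tfrac14(1-\sigma\bar p_1)\hat\mu^-,$$

which is its own continuation. The spread is exactly $\pi(p^h)/2$, whichever rest point the ladder has reached. Its second coordinate is positive, because $p^h\ge p^\circ$, $p_1^h>p_1^\circ$ and $\Gamma_{21}>0$. It is continuous in $\pi$, hence uniformly positive.

*Step 2: terminal rewards.* For each $i\ne2$, attach to this pair a circuit whose limit is a large multiple of $f_{i2}e_ie_2^\top$. For $i=2$, use two circuits, passing through firm 1. With large scales, we obtain pairs $(\mu_i^+,\mu_i^-)$ with spreads $y^i(\pi)$. These are continuous in $\pi$ and lie within distance one of arbitrarily large multiples of $e_i$.

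For $t\in[-\frac12,\frac12]^N$, the lottery

$$\frac1N\sum_i\Big(\frac{1+t_i}2\mu_i^++\frac{1-t_i}2\mu_i^-\Big)$$

has value $\bar m+\frac1N\sum_it_iy^i(\pi)$, where $\bar m$ does not depend on $t$. In market $\pi_0$, the second term can therefore be made to cover any prescribed Euclidean ball.

*Step 3: accounts.* Work in $\pi_0$. Since $\Gamma$ is invertible, zero is interior to the feasible set. Choose an interior feasible $v$, positive in all coordinates, with $|v-u|<\eta/2$.

Draw $j$ uniformly, draw a bit $\ell$ of type $\{j\}$, and put $\tilde p=N\ell e_j/\sigma$. The law of $\tilde p$ is affine in actual prices, and its mean equals them.

For every Euclidean unit vector $\mathbf n$, there are a profile $p$ and a matrix $\Theta$ with

$$p_i=\mathrm{br}_i(p,\Theta_{ii})\ \text{ for all }i,\qquad\mathbf n^\top\Theta=0,\qquad\mathbf n\cdot\pi_0(p)>\mathbf n\cdot v.$$

If $\mathbf n=-e_i$, use $p^\circ$ and $\Theta=0$. If $\mathbf n=e_i$, maximize $\pi_0^i$ and use a diagonal $\Theta$ with $\Theta_{ii}=0$. Otherwise, maximize $\mathbf n\cdot\pi_0$, set $\Theta_{ii}=-\partial_i\pi_0^i(p)$, and balance each column with one off-diagonal entry.

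The increment $\zeta=v-\pi_0(p)+\Theta(\tilde p-p)$ has $\mathbf n\cdot\zeta<0$ for every outcome, and this persists for nearby directions. By compactness, finitely many choices serve all directions, with $\mathbf n\cdot\zeta\le-\kappa$ and $|\zeta|_2\le\bar\kappa$ for some $\kappa,\bar\kappa>0$.

Take $r_2\ge\max\{2\kappa,\bar\kappa^2/\kappa\}$, and carry out Step 2 for the ball of radius $r_2$. Choose $\delta_0$ above all gate masses, with $\delta_0^2\ge1-\kappa/r_2$. At an *account* $z$ in this ball, use the direction $z/|z|_2$, or any direction if $z=0$. Move to $z'=(z+\zeta)/\delta_0$. By convexity in $|z|_2$,

$$|z+\zeta|_2^2\le|z|_2^2-2\kappa|z|_2+\bar\kappa^2\le r_2^2-\kappa r_2.$$

So $z'$ remains in the ball.

*Step 4: the scheme.* Build the tree of these outcomes for $n$ periods, starting from $z=0$, with weights equal to $\delta_0$ times their probabilities. A terminal account $z$ stands for the lottery that has value $\bar m+z$ in $\pi_0$.

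In that market, backward induction shows that a node with account $z$ and $k$ periods left has subsidies $\Theta_{ii}$, the prescribed prices, and value

$$\frac{1-\delta_0^k}{1-\delta_0}v+\delta_0^k\bar m+z.$$

In an arbitrary market, the same induction gives $(1-\delta_0)V(\mathrm{root})=U(\pi)+(1-\delta_0)\delta_0^n\bar m$. The function $U$ is continuous, because each step solves a contraction depending continuously on $\pi$. Moreover, $U(\pi_0)=(1-\delta_0^n)v$. Since $(1-\delta_0)|\bar m|\le2/c$, a large $n$ proves the lemma. $\square$

### B.G. Proof of Theorem 1

*The menu.* Fix a small $\eta>0$. The pairs $(\pi,u)$ with $\pi\in\mathcal M_c$ and $u\ge0$ feasible form a compact set. Apply Lemma 8 with $\eta/2$ and take a finite subcover. This gives finitely many schemes, each with its own ladder and null state.

Restart each scheme at its own root, so that all rows sum to a common $\delta_1$. Let $u^k$ be $1-\delta_1$ times the limiting value of root $k$. By (4), in every market and for any such $\delta_1$, each feasible $u\ge0$ is within $\eta$ of some $u^k$.

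*Choices.* To let firm $i$ choose among finitely many continuations, assign each a block of periods. Draw a bit of type $\{i\}$ in every period, and select the continuation whose block has the largest sum, breaking ties in a fixed order. Give the resulting tree row sums $\delta_1$. With long blocks, the firm can secure any continuation with probability close to one. It does so by charging $\bar p_i$ in that block and $\underline p_i$ in the others.

Measure values as $(1-\delta_1)V$. For long blocks, and then $\delta_1$ close to one, every rest point has two properties:

- The value of a choice is within $\eta^2$ of a convex combination of its continuations' values.
- The chooser obtains at least its best continuation value, less $\eta^2$.

*Bargaining.* Stage $0$ is a null state. At stage $t\ge1$, a uniformly drawn proposer chooses a scheme or passes. After a proposal, the other firms choose in turn whether to accept. Unanimous acceptance leads to the scheme. A pass or a rejection leads to stage $t-1$.

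These trees have affine transitions and no cycles. Since the schemes converge, Fact 1 and (5) show that all policies converge almost surely to a rest point. Let $v^t$ be the limiting value of stage $t$, so that $v^0=0$. Implied constants below depend only on $N$ and $c$.

Each responder can reject and each proposer can pass. Whoever proposes, each firm therefore obtains at least $v_i^{t-1}-O(\eta^2)$. In particular,

$$v^t\ge v^{t-1}-O(\eta^2).\tag{14}$$

Suppose $u^k\ge v^{t-1}+\eta\mathbf 1$. Working backwards through the responses to proposal $k$, each choice has value

$$v^{t-1}+q\,(u^k-v^{t-1})+O(\eta^2),\qquad q\ge1-O(\eta).$$

Indeed, acceptance gains the current responder at least $\eta/2$, so the weight on rejection is $O(\eta)$. Each firm proposes with probability $1/N$. Hence, for every feasible $u\ge0$ with $u\ge v^{t-1}+2\eta\mathbf 1$,

$$v_i^t\ge v_i^{t-1}+\frac{u_i-v_i^{t-1}}N-O(\eta)\quad\text{for all }i.\tag{15}$$

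Fix the number of stages $\bar t>16N/(c\varepsilon)$ first, and then take $\eta$ small. Since $\pi(p^\circ+h\Gamma^{-1}\mathbf 1)=h\mathbf 1+O(h^2)$, every market has a feasible vector that is uniformly positive. Mix it, with weight $O(\eta)$, into a vector attaining $\bar u_i$. Then (15) at $t=1$, together with (14), gives

$$v_i^{\bar t}\ge\bar u_i/N-\varepsilon/2.$$

Suppose some feasible $u$ had $u\ge v^{\bar t}+(\varepsilon/2)\mathbf 1$. By (14), $u\ge v^t+(\varepsilon/4)\mathbf 1$ for all $t$. By (15), every stage would raise $v_1^t$ by at least $\varepsilon/(8N)$. This contradicts $v_1^{\bar t}\le2/c$. So $v^{\bar t}$ is an $(\varepsilon/2)$-cartel payoff.

*The state variable.* For $\delta>\delta_1$, restart the whole design at stage $\bar t$, so that rows sum to $\delta$. Divide by $\delta$ to obtain $T$. Every bit takes both values with positive probability, so every state is reachable from stage $\bar t$. The restart makes the chain irreducible and aperiodic.

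By (4), learning is unchanged, and the payoff from every state differs from $v^{\bar t}$ by at most $4(1-\delta)/(c(1-\delta_1))$. This is below $\varepsilon/2$ for all $\delta$ close to one. ■

### B.H. Proof of Theorem 2

Replace each scheme on the menu by the uniform lottery over its $N!$ relabellings of the firms. In a symmetric market, relabelling permutes the coordinates of $U(\pi)$. Every such lottery therefore gives all firms the same value, up to $O(\eta)$.

Equal division of the maximal joint profit is feasible and nonnegative, so one lottery is within $O(\eta)$ of it. Replace the bargaining stages by a single choice of firm 1 among these lotteries. The value of this choice is within $O(\eta)$ of that equal division. Convergence and the final restart are as in B.G. ■

### B.I. Proof of Proposition 1

Consider any path. At the last date, subsidies vanish. By (5), prices there equal $p^\circ$, so all states of that date have the same value. Subsidies then vanish at the preceding date, and the argument repeats. The competitive profile is thus the only path, and Fact 1 gives convergence. ■
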